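# Geometry of Black Box Conditional Gradient: One Point Feedback on Every Set and in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veprikov, Bogdanov, Minashkin and Beznosikov gave a Frank–Wolfe method for smooth convex problems with one point feedback. It uses $O(1)$ function values per iteration, and its complexity has leading term $d^{9/2}\sigma^3L^3D^6/\varepsilon^6$. We keep two values per iteration and reduce this term to $\sigma^2L\Gamma^2/\varepsilon^3$, with smoothness measured in an arbitrary norm. Here $\Gamma\le dD$ is the Gaussian width of the feasible set, minimized over sampling ellipsoids. For a polytope with $n$ vertices, $\Gamma^2\le 2dD^2\ln n$ in every norm. We also prove that $\Gamma$ is the correct parameter. For every convex compact set and every norm, there is an explicit interval of accuracies on which every adaptive algorithm needs $\Omega(\sigma^2L\Gamma^2/(\varepsilon^3\log^5(2d)))$ values. The two bounds are linked by a duality between sampling ellipsoids and Euclidean balls in linear images of the set.

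***Keywords:*** zero-order optimization, Frank–Wolfe methods, one point feedback, Gaussian width.

## 1 Introduction

The Frank–Wolfe (FW) method minimizes a function over a convex set $Q$ by solving linear problems over $Q$. Its typical domains, such as simplices, other polytopes and nuclear norm balls, are much smaller than a Euclidean ball of the same diameter.

In black box problems the gradient must be estimated from noisy function values. With *one point feedback* (OPF), every value carries fresh noise, which does not cancel in a finite difference. The JAGUAR estimator of Veprikov et al. [1] refreshes one coordinate of a stored gradient per iteration. Their main stochastic result (Theorem 6 and Corollary 4 of [1]) reaches accuracy $\varepsilon$ after

$$O\left(\max\left\{\Big[\frac{LD^2+d\sigma_\nabla D+\sqrt d\,(f(x^0)-f^*)}{\varepsilon}\Big]^3,\ \frac{d^{9/2}\sigma^3L^3D^6}{\varepsilon^6}\right\}\right)\tag{1}$$

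iterations. Here $\sigma^2$ and $\sigma_\nabla^2$ bound the variances of the sampled values and gradients. Projection methods achieve the order $d^2\sigma^2LD^2/\varepsilon^3$ [2, 3], which was recently shown to be optimal on the Euclidean ball at moderate accuracy [4, 5]. Both estimates depend on $Q$ only through its dimension and diameter. This leads to two questions.

- *Can a projection-free method with $O(1)$ values per iteration use the shape of $Q$ to go below $d^2\sigma^2LD^2/\varepsilon^3$?*
- *For a given set and norm, what is the best possible coefficient of $\varepsilon^{-3}$?*

### 1.1 Our contributions

- We give a FW method with leading complexity $\sigma^2L\Gamma^2/\varepsilon^3$, where $\Gamma$ is defined in (2) (Section 2.2). It can be run with two values per iteration, or with $O(LD^2/\varepsilon)$ linear minimizations in total. It needs no bound on $f$, $\nabla f$ or $\sigma_\nabla$.
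- We show that $\Gamma$ equals, up to logarithms, the largest product of dimension and radius of a Euclidean ball inside a contractive image of $Q$ (Section 2.3).
- We deduce that the coefficient $\sigma^2L\Gamma^2$ is optimal up to $O(\log^5(2d))$ for each set and norm, among all algorithms (Section 2.4).

### 1.2 Related work

Table 1 lists the closest upper bounds. In it, $G^2$ bounds the second moment of an observed value.

**Table 1.** Convex minimization with one point feedback.

| Method | Set; smoothness norm | Projection-free | Leading term |
|---|---|---|---|
| FW via JAGUAR [1] | any; Euclidean | yes | $d^{9/2}\sigma^3L^3D^6/\varepsilon^6$ |
| Projected methods [2, 3] | any; Euclidean | no | $d^2\sigma^2LD^2/\varepsilon^3$ |
| Mirror descent [3] | simplex; Euclidean | no | $\tilde O(dG^2L/\varepsilon^3)$ |
| Two-scale method [4] | any; none needed | no | $\tilde O(d^{2+1/\sqrt2}G^2/\varepsilon^2)$ |
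| **This paper** | **any; any** | **yes** | $\sigma^2L\Gamma^2/\varepsilon^3$ |

The method of Obozov, Dvinskikh and Gasnikov [4] uses only feasible queries, and its bound is better than ours for very small $\varepsilon$. Like [1], we query points outside $Q$. Zero-order conditional gradient sliding with large batches is studied in [6].

Rajaraman and Han [7] introduced a hidden tube construction for lower bounds on the ball. Smooth versions appear in [4] and in Loginov et al. [5]. The latter paper transfers lower bounds to sets with a ball in a linear image. It also gives upper bounds nearly linear in $d$ on the $\ell_1$ ball under higher-order smoothness. Our duality shows that this transfer captures the optimal coefficient of $\varepsilon^{-3}$ on every set. This addresses a smooth analogue of a question in [4], which asks which pairs of a set and a norm allow fewer than $d^2$ queries.

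Gaussian widths minimized over experimental designs come from linear bandits [8]. There they describe non-adaptive algorithms, and adaptivity can beat them by polynomial factors [9]. A matching lower bound for adaptive algorithms is therefore not automatic.

Our algorithm combines known components: ellipsoidal smoothing [10], the memory and control variate of SEGA and JAGUAR [11, 1], gradient averaging in FW [12], and a perturbed linear problem [13, 14, 15]. The main new steps of the analysis are Lemma 3 and Theorem 2.

## 2 Main results

We study the problem $f^*:=\min_{x\in Q}f(x)$ in $\mathbb R^d$. The space carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $z$ for a standard Gaussian vector. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

**Assumption 1 (Domain).** *$Q$ is convex and compact, with diameter $D>0$ in $\|\cdot\|$.*

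**Assumption 2 (Objective).** *$f$ is convex and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.*

**Assumption 3 (Oracle).** *A call at $x$ returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$ with a fresh independent $\xi$, where*
$$\mathbb Ef(x,\xi)=f(x),\qquad \operatorname{Var}f(x,\xi)\le\sigma^2,\qquad \mathbb E\,\delta(x,\xi)^2\le\Delta^2 .$$

Assumptions 2 and 3 are imposed on an open convex set containing $Q$ and all possible query points. Remark 1 in Appendix C treats functions that are convex only on $Q$. The functions in our lower bounds satisfy the assumptions on all of $\mathbb R^d$.

Let $\varphi_S(\theta)=\max_{s\in S}\langle\theta,s\rangle$, and let $w(S)=\mathbb E\varphi_S(z)$ be the Gaussian width. Call a matrix $B\succ0$ *admissible* if $B^2\in\mathcal S:=\operatorname{conv}\{aa^\top:\|a\|\le1\}$. For the Euclidean norm this means $\operatorname{tr}B^2\le1$. Define

$$\Gamma:=\inf\{w(B^{-1}Q):\ B\text{ admissible}\}.\tag{2}$$

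For a fixed admissible $B$, let $W=w(B^{-1}Q)$, let $D_B$ be the Euclidean diameter of $B^{-1}Q$, and let $\beta=\max_{|y|\le1}\|By\|$. Admissibility gives $|Bv|\le\|v\|_*$. Hence, by duality and Fact A.1,

$$\beta\le1,\qquad |Bv|\le\beta\|v\|_*,\qquad D\le D_B\le\sqrt{2\pi}\,W.\tag{3}$$

Fact A.2 shows that $\Gamma\le dD$, and that some admissible $B$ satisfies

$$W\le2\Gamma,\qquad D_B\le\sqrt{2d}\,D.\tag{4}$$

### 2.1 Ellipsoidal JAGUAR approximation

Let $u$ be uniform on the Euclidean sphere of radius $\sqrt d$, so that $\mathbb Euu^\top=I$. We use the difference

$$Y(x,u)=\frac{f_\delta(x+\tau Bu,\xi^+)-f_\delta(x-\tau Bu,\xi^-)}{2\tau},$$

where $\xi^+$ and $\xi^-$ are independent. The memory $h$ tracks $B\nabla f$.

> **Algorithm 1.** E-JAGUAR$(x,h)$ with batch size $b$
>
> 1. Draw independent $u_1,\dots,u_b$ and compute $Y_j=Y(x,u_j)$.
> 2. Set $\rho=h+\frac1b\sum_{j}(Y_j-\langle h,u_j\rangle)u_j$.
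> 3. For $j=1,\dots,b$, replace $h$ by $h+\frac1d(Y_j-\langle h,u_j\rangle)u_j$.
> 4. Return $(\rho,h)$.

Put $f_\tau(x)=\mathbb Ef(x+\tau Bv)$, with $v$ uniform in the Euclidean ball of radius $\sqrt d$. For a real random variable $Z$ that may depend on $u$, define the norm

$$[Z]:=\big(\mathbb E\,(\mathbb E[Z^2\mid u])^2\big)^{1/4}.$$

It satisfies $\mathbb EZ^2\le[Z]^2$ and $[\langle a,u\rangle]\le3^{1/4}|a|$. Finally, set

$$\nu=\beta L\tau+\frac{\sigma+\Delta}{\tau},\qquad \ell=\Big(1+\frac db\Big)\beta LD .$$

**Lemma 1.** *Under Assumptions 2 and 3, for every $x\in Q$ and an absolute constant $c_0$:*

*(a) $f(x)\le f_\tau(x)\le f(x)+L\tau^2/2$;*

*(b) $|\mathbb E[Y(x,u)u]-B\nabla f_\tau(x)|\le\Delta/\tau$;*

*(c) $[Y(x,u)-\langle B\nabla f(x),u\rangle]\le c_0\nu$.*

The proof is in Appendix B.1.

**Discussion.** Part (a) holds even when the perturbation is long in the norm $\|\cdot\|$. For the $\ell_1$ norm and $B=I/\sqrt d$, its typical length is of order $\tau\sqrt d$, so a pointwise Taylor bound would lose a factor $d$. We control the trace of the Hessian instead.

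### 2.2 Frank–Wolfe via E-JAGUAR

> **Algorithm 2.** FW via E-JAGUAR
>
> **Input:** $x^0\in Q$, admissible $B$, parameters $\tau,\eta,b,N$.
>
> Set $g^0=0$ and $h^0=\frac1d\sum_{i=1}^dY(x^0,u_i)u_i$, where $(u_i/\sqrt d)_{i\le d}$ is a uniformly random orthonormal basis. For $k=1,\dots,N$:
>
> 1. $(\rho^k,h^k)=\text{E-JAGUAR}(x^{k-1},h^{k-1})$.
> 2. $g^k=g^{k-1}+k\rho^k$.
> 3. Draw a fresh $z^k\sim\mathcal N(0,I)$ and find $s^k\in\arg\min_{s\in Q}\langle B^{-1}(g^k-\eta z^k),s\rangle$.
> 4. $x^k=x^{k-1}+\frac2{k+1}(s^k-x^{k-1})$.

The method uses $N$ linear minimizations and $2d+2Nb$ function values. The next lemma controls its memory.

**Lemma 2.** *Under Assumptions 1–3, for all $k\ge1$,*
$$\big(\mathbb E|h^{k-1}-B\nabla f(x^{k-1})|^2\big)^{1/2}\le c_0\nu+8\ell/k .$$

We also need to bound the correlation between one observation and the solution of the perturbed linear problem.

**Lemma 3.** *Let $S\subset\mathbb R^d$ be convex and compact, and let $\Phi(\theta)=\mathbb E\varphi_S(\theta+z)$. For every fixed $\theta$ and every real random variable $Z$ with $[Z]<\infty$,*
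$$\mathbb E\big\langle Zu-\mathbb E[Zu],\ \nabla\Phi(\theta+Zu)\big\rangle\le80\,w(S)\,[Z]^2 .$$

The bound has no dimension factor, and $Z$ may depend on $u$ arbitrarily. This lets us handle noise with only two moments, without clipping.

**Theorem 1 (Convergence of Algorithm 2).** *Under Assumptions 1–3, take $\eta=\sqrt{N/b}\,(N\nu+\ell)$. Then*

$$\mathbb Ef(x^N)-f^*=O\left(\frac{LD^2}{N}+\frac{W}{\sqrt{Nb}}\Big(\nu+\frac{\ell}{N}\Big)+L\tau^2+\frac{\Delta D_B}{\tau}\right).$$

**Corollary 1.** *Let $0<\varepsilon\le\min\{\sigma,LD^2\}$, let $B$ satisfy (4), and take $\tau=c\sqrt{\varepsilon/L}$. Suppose that $\Delta\le c^2\varepsilon^{3/2}/\sqrt{2dLD^2}$. Then $\mathbb Ef(x^N)-f^*\le\varepsilon$ is reached with*

$$O\left(\frac{\sigma^2L\,\Gamma^2}{\varepsilon^3}+d\sqrt{\frac{LD^2}{\varepsilon}}\right)\tag{5}$$

*function values. Within this budget one can take either $b=1$ or $N=O(LD^2/\varepsilon)$. For any other admissible $B$, the same holds with $W$ in place of $\Gamma$, provided $\Delta\le c\,\varepsilon\tau/D_B$.*

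The lemmas are proved in Appendix B, and the theorem and corollary in Appendix C.

**Discussion.** Compared with (1), the exponent of $1/\varepsilon$ falls from $6$ to $3$, and the exponent of $d$ from $9/2$ to at most $2$. The tolerated error $\Delta$ rises from $\varepsilon^2/(dLD^2)$ in [1] to $\varepsilon^{3/2}/\sqrt{dLD^2}$, a level known for the ball (see [5, Table 3]). Since $\Gamma\le dD$, the leading term is never worse than that of projected methods. Section 3 shows that it is often polynomially smaller.

The theorem also applies when $\sigma=0$. For the Euclidean norm, $B=I/\sqrt d$, $b=1$ and $N\ge d$, it replaces the term $dLD^2/N$ of [1, Theorem 2] by $LD^2\big(N^{-1}+(d/N)^{3/2}\big)$.

The matrix $B$ depends only on the set and the norm, so choosing it costs no function values. We do not study the cost of solving (2) in general.

### 2.3 A dual description of $\Gamma$

Call a linear map $P:\mathbb R^d\to\mathbb R^k$ a *contraction* if $|Px|\le\|x\|$ for all $x$. Let $r_k$ be the largest radius of a $k$-dimensional Euclidean ball contained in $PQ$, over all such contractions.

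**Theorem 2 (Duality).** *For every convex compact $Q\subset\mathbb R^d$ and every norm,*

$$\sqrt{2/\pi}\,\max_{1\le k\le d}kr_k\ \le\ \Gamma\ \le\ C\log^{5/2}(2d)\,\max_{1\le k\le d}kr_k .$$

The proof is in Appendix D.

**Discussion.** No symmetry of $Q$ is assumed. If no sampling ellipsoid makes the width small, then some contractive image of $Q$ contains a large ball. A hard problem can then be placed in that ball.

### 2.4 Lower bounds

Let $T^*(\varepsilon)$ be the least number of calls with which some algorithm attains expected error at most $\varepsilon$ for all $f$ satisfying Assumption 2 on $\mathbb R^d$. Here the noise is additive $\mathcal N(0,\sigma^2)$ and $\Delta=0$. The algorithm may be randomized and adaptive, may query anywhere, and has unlimited computation.

**Theorem 3 (Optimality on every set).** *There is an absolute constant $C_1$ such that, whenever $C_1\varepsilon\le Lr_k^2$,*

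$$T^*(\varepsilon)\ge c\,\frac{k^2\sigma^2}{\varepsilon^2}\min\Big\{\frac{Lr_k^2}{\varepsilon},\sqrt k\Big\}.\tag{6}$$

*Let $k_*$ maximize $kr_k$, and put $\varepsilon_Q=Lr_{k_*}^2/C_1$. Then $k_*\ge c\,\Gamma/(D\log^{5/2}(2d))$, and*

$$T^*(\varepsilon)\ge\frac{c\,\sigma^2L\,\Gamma^2}{\varepsilon^3\log^5(2d)}\qquad\text{for all }\ \frac{\varepsilon_Q}{\sqrt{k_*}}\le\varepsilon\le\varepsilon_Q .\tag{7}$$

On the simplex, the range extends up to constant accuracy.

**Theorem 4 (Simplex).** *Let $Q$ be the probability simplex in $\mathbb R^d$, $d\ge2$, with the $\ell_p$ norm, $1\le p\le2$. For all $\varepsilon\le cL$,*
$$T^*(\varepsilon)\ge c\,\frac{d\sigma^2}{\varepsilon^2}\min\Big\{\frac L\varepsilon,\ d^{3/2}\Big\}.$$

Both proofs are in Appendix E.

**Discussion.** By (3), the first term of (5) dominates when $\sigma\ge\sqrt d\,\varepsilon$. In that regime, (5) and (7) determine the minimax complexity on the stated interval up to $O(\log^5(2d))$. Inequality (6) is essentially the bound of [7, 5, 4]. We include a short proof covering all $k$, all $\sigma$ and unrestricted queries. The new conclusion is (7).

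## 3 Examples

Throughout this section, $\varepsilon\le\min\{\sigma,LD^2\}$.

**Polytopes.** If $Q$ has $n$ vertices, the matrix of Fact A.2 gives $W\le D_B\sqrt{2\ln n}\le D\sqrt{2d\ln n}$. Thus $O(d\ln n\cdot\sigma^2LD^2/\varepsilon^3)$ values suffice in every norm. For a full-dimensional polytope this includes the affine-invariant choice, the norm with unit ball $Q-Q$.

**Simplex.** The matrix $B=I/\sqrt d$ is admissible for every $\ell_p$ norm and gives $W\le\sqrt{2d\ln d}$. By Theorem 4, for $1\le p\le2$ and $Ld^{-3/2}\le\varepsilon\le cL$, the complexity is $d\sigma^2L/\varepsilon^3$ up to a factor $O(\ln d)$. For $p=1$, the constant $L$ can be $d$ times smaller than the Euclidean constant used in [3].

**Nuclear norm ball.** Consider $n\times n$ matrices, so $d=n^2$, with a Schatten $p$-norm, $1\le p\le2$. Then $B=I/n$ gives $W\le2n^{3/2}$, and the identity map gives $r_d\ge n^{-1/2}$. By (5) and (6), the complexity is $\Theta(d^{3/2}\sigma^2L/\varepsilon^3)$ for $L/n^2\le C_1\varepsilon\le L/n$, with no logarithmic gap.

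**Ellipsoids.** For semi-axes $a_i$ and the Euclidean norm, the choice $B^2=\operatorname{diag}(a_i)/\sum_ja_j$ gives $W\le\sum_ia_i$. For $a_i=1/i$, the coefficient of $\sigma^2L/\varepsilon^3$ is $O(\log^2(2d))$. With spherical sampling, Corollary 1 would give a coefficient of order $d$, and the diameter bound gives $d^2$.

## 4 Conclusion

For every convex compact set and every norm, the optimal coefficient of $\varepsilon^{-3}$ under one point feedback is $\sigma^2L\Gamma^2$ up to logarithms. A single-loop conditional gradient method attains it. We have not determined the minimax complexity of a general set outside the interval in (7), and we do not know whether the logarithmic gap is necessary.

# Supplementary Material

## A Auxiliary facts

**A.1 Gaussian width.** A set of Euclidean diameter $a$ in $\mathbb R^d$ has width between $a/\sqrt{2\pi}$ and $a\sqrt d$. The number $w(\Sigma^{-1/2}Q)$ is the mean of $\varphi_Q$ under $\mathcal N(0,\Sigma^{-1})$. By Jensen's inequality, it is nonincreasing in $\Sigma$.

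**A.2 Kiefer–Wolfowitz theorem [16].** Some nonsingular $\Sigma_0\in\mathcal S$ satisfies $a^\top\Sigma_0^{-1}a\le d\|a\|^2$ for all $a$. For $B^2=\Sigma_0$ this gives $D_B\le\sqrt dD$ and $W\le dD$. To obtain (4), take $B^2=(\Sigma_0+\Sigma_1)/2$, where $\Sigma_1\in\mathcal S$ satisfies $w(\Sigma_1^{-1/2}Q)\le\sqrt2\,\Gamma$.

**A.3 Concentration [17, 19].**

- *Poincaré:* $\operatorname{Var}\psi(z)\le\mathbb E|\nabla\psi(z)|^2$.
- *Log-Sobolev:* under $\mathcal N(0,I/m)$, $\operatorname{Ent}\psi\le\frac1{2m}\mathbb E[|\nabla\psi|^2/\psi]$ for locally Lipschitz $\psi>0$.
- *Lévy:* if $\psi$ is $1$-Lipschitz, then $\|\psi(u)-\mathbb E\psi(u)\|_{L^8}\le C$.
- An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has operator norm above $5$ with probability at most $e^{-9m/2}$.

**A.4 Pisier's inequality [18, Chapter 2].** Let $K\subset\mathbb R^d$ be a symmetric convex body with gauge $\|\cdot\|_K$, and let $s:\mathbb R^d\to K$ be measurable. Then $M=\mathbb E[s(z)z^\top]$ satisfies $(\mathbb E\|Mz\|_K^2)^{1/2}\le\Lambda:=C\log(2d)$.

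**A.5 Volumes [17].** The Euclidean unit ball $\mathbb B^k$ has volume $\omega_k\le(2\pi e/k)^{k/2}$. Let $A\subset\mathbb R^k$ be a convex body.

- *Rogers–Shephard:* $\operatorname{vol}(A-A)\le4^k\operatorname{vol}A$.
- *Blaschke–Santaló:* if $A$ has centroid $0$ and $\theta$ is uniform on the unit sphere, then $\mathbb E\varphi_A(\theta)^{-k}\le\omega_k/\operatorname{vol}A$.
- *Steiner–Kubota:* $\operatorname{vol}(A+\mathbb B^k)/\omega_k=1+\sum_{j=1}^k\binom kj\mathbb E\operatorname{vol}_j(\Pi_jA)/\omega_j$, where $\Pi_j$ is a uniformly random orthogonal projection of rank $j$.

## B Proofs for the approximation

### B.1 Proof of Lemma 1

For $|y|\le\sqrt d$, put
$$\mathcal R(y)=f(x+\tau By)-f(x)-\tau\langle B\nabla f(x),y\rangle\ge0 .$$
Its gradient is Lipschitz. Almost everywhere, its Hessian $\tau^2B\nabla^2f\,B$ lies between $0$ and $\lambda I$, where $\lambda=\beta^2L\tau^2$. The trace of this Hessian is at most $L\tau^2$, because $B^2\in\mathcal S$ and $a^\top\nabla^2f\,a\le L$ for $\|a\|\le1$.

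Hence $\mathcal R(y)-L\tau^2|y|^2/(2d)$ is superharmonic and vanishes at $0$. The mean of $\mathcal R$ over any centered sphere of radius at most $\sqrt d$ is therefore at most $L\tau^2/2$. This proves (a).

The divergence theorem gives $B\nabla f_\tau(x)=\tau^{-1}\mathbb E[f(x+\tau Bu)u]$. By the symmetry of $u$, the vector in (b) equals $\mathbb E[(\delta^+-\delta^-)u]/(2\tau)$, where $\delta^\pm$ are the two oracle errors. Its inner product with a unit vector is at most $\Delta/\tau$ by Cauchy–Schwarz. This proves (b).

The variable in (c) equals $(\mathcal R(u)-\mathcal R(-u))/(2\tau)$ plus a noise term of $[\cdot]$-norm at most $(\sigma+\Delta)/\tau$. The map $y\mapsto y-\nabla\mathcal R(y)/\lambda$ is nonexpansive and fixes $0$, so it preserves the ball. The descent inequality for this step, together with $\mathcal R\ge0$, gives $|\nabla\mathcal R|^2\le2\lambda\mathcal R$.

Thus $\psi=\sqrt{\mathcal R}$ is $\beta\tau\sqrt{L/2}$-Lipschitz, and $\mathbb E\psi(u)\le\tau\sqrt{L/2}$. By Lévy's inequality and $\beta\le1$,
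$$\|\mathcal R(u)-\mathcal R(-u)\|_{L^4}\le\|\psi(u)-\psi(-u)\|_{L^8}\,\|\psi(u)+\psi(-u)\|_{L^8}\le C\beta L\tau^2 .$$
This proves (c). ∎

### B.2 Proof of Lemma 2

Write $\bar\nu=c_0\nu$, $\ell_0=\beta LD$ and $\kappa=1+d/b$. Let $e_k$ be the left side of the claim.

Consider one update $h\to h^+$ in line 3 of Algorithm 1. For any vector $a$ determined before $u$ is drawn,
$$h^+-a=(I-uu^\top/d)(h-a)+(Y-\langle a,u\rangle)u/d .$$
The two terms are orthogonal. Hence, conditionally on the past,
$$\mathbb E|h^+-a|^2=(1-1/d)|h-a|^2+\tfrac1d\,\mathbb E(Y-\langle a,u\rangle)^2.\tag{8}$$

By orthogonality and Lemma 1(c), $\mathbb E|h^0-B\nabla f(x^0)|^2\le\bar\nu^2$. First apply (8) with $a=B\nabla f(x^0)$. Its last expectation is always at most $(\bar\nu+\ell_0)^2$. Therefore $\mathbb E|h^k-a|^2\le(\bar\nu+\ell_0)^2$, and so $e_k\le\bar\nu+2\ell_0$ for all $k$. This proves the claim for $k\le4\kappa$.

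Next apply (8) $b$ times with $a=B\nabla f(x^{k-1})$. With $q=(1-1/d)^b\le1-1/\kappa$, we get
$$e_{k+1}\le\big(qe_k^2+(1-q)\bar\nu^2\big)^{1/2}+\frac{2\ell_0}{k+1}\le\bar\nu+\sqrt q\,(e_k-\bar\nu)_++\frac{2\ell_0}{k+1}.$$
If $k+1>4\kappa$, then
$$\sqrt q\,\frac{k+1}k\le\frac{1-1/(2\kappa)}{1-1/(4\kappa)}\le1-\frac1{4\kappa}.$$
The induction hypothesis now gives $(k+1)(e_{k+1}-\bar\nu)\le8\kappa\ell_0(1-\frac1{4\kappa})+2\ell_0=8\ell$. ∎

### B.3 Proof of Lemma 3

In this proof $W=w(S)$. Let $\mathcal L=\operatorname{tr}\nabla^2$ and $\mathcal H_t\psi(\theta)=\mathbb E\psi(\theta+\sqrt t z)$.

*Step 1: derivatives of $\Phi$.* As in [14], Gaussian integration by parts gives
$$0\le\mathcal L\mathcal H_t\varphi_S(\theta)=t^{-1/2}\,\mathbb E\langle z,\nabla\varphi_S(\theta+\sqrt tz)\rangle\le W/\sqrt t,$$
since $\nabla\varphi_S\in S$ almost everywhere. Put $\Psi=\mathcal H_{1/2}\varphi_S$, so that $\Phi=\mathcal H_{1/2}\Psi$. Both functions are convex. Hence $|\nabla^2\Phi|\le\mathcal L\Phi\le W$ and $|\nabla^2\Psi|\le\mathcal L\Psi\le\sqrt2W$.

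For a bounded tensor-valued $\psi$, integration by parts and Bessel's inequality for Hermite polynomials give
$$|\nabla\mathcal H_{1/2}\psi|\le\sqrt2\sup|\psi|,\qquad|\nabla^2\mathcal H_{1/2}\psi|\le2\sqrt2\sup|\psi| .$$
Taking $\psi=\nabla^2\Psi$ and $\psi=\mathcal L\Psi$ yields
$$|\nabla^3\Phi|\le2W,\qquad|\nabla\mathcal L\Phi|\le2W,\qquad|\nabla^2\mathcal L\Phi|\le4W.\tag{9}$$
For smooth $\psi$, the heat equation also gives
$$|\mathbb E\psi(\theta+tz)-\psi(\theta)|\le\tfrac{t^2}2\sup|\mathcal L\psi|.\tag{10}$$

*Step 2: dyadic scales.* For $0<t\le1$ define
$$X_t(z)=\frac{\Phi(\theta+tz)-\Phi(\theta)-t\langle\nabla\Phi(\theta),z\rangle}{t^2}\ge0,\qquad X_0(z)=\tfrac12z^\top\nabla^2\Phi(\theta)z .$$
Then $\mathbb EX_t\le W/2$ by (10), and $\operatorname{Var}X_0\le W^2/2$.

Let $U=X_t-X_0$. By (9) and (10), $|\mathbb E\nabla U|\le tW$, $|\mathbb E\nabla^2U|\le2t^2W$ and $|\nabla^3U|\le2tW$. Three applications of Poincaré's inequality give
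$$\operatorname{Var}U\le|\mathbb E\nabla U|^2+|\mathbb E\nabla^2U|^2+\mathbb E|\nabla^3U|^2\le9t^2W^2 .$$
Write $X_t=\mathbb EX_t+(X_0-\mathbb EX_0)+(U-\mathbb EU)$, and sum the $L^2$ norms of the last term over dyadic $t$. This gives
$$\Big\|\sup_{j\ge0}X_{2^{-j}}\Big\|_{L^2}\le\frac W2+\frac W{\sqrt2}+6W\le8W.$$

*Step 3: all scales.* Put
$$m_t(y)=t^{-1}\langle y,\nabla\Phi(\theta+ty)-\nabla\Phi(\theta)\rangle\ge0,\qquad M(y)=\sup_{t\ne0}m_t(y).$$
For $0<t\le1/2$, choose a dyadic $t'\in[2t,4t)$. Then $t'\le1$. The function $t\mapsto t^2X_t$ is convex and nonnegative, with derivative $t\,m_t$. Hence $t'^2X_{t'}\ge(t'-t)\,t\,m_t$, and so $m_t\le\frac{16}3X_{t'}$.

For $t>1/2$ we have $m_t(z)\le2\varphi_{S-S}(z)$, because $\nabla\Phi\in S$. Poincaré's inequality and Fact A.1 give $\|\varphi_{S-S}(z)\|_{L^2}\le\sqrt{4+2\pi}\,W$.

Together these bounds give $\|\sup_{t>0}m_t(z)\|_{L^2}\le50W$. Since $m_{-t}(z)=m_t(-z)$, we get $\|M(z)\|_{L^2}\le71W$. The function $M$ is homogeneous of degree two and $\mathbb E|z|^4\ge d^2$. Therefore $\|M(u)\|_{L^2}\le71W$ as well.

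*Step 4: conclusion.* Let $V=\nabla\Phi(\theta+Zu)-\nabla\Phi(\theta)$. By Cauchy–Schwarz,
$$\mathbb E\langle Zu,V\rangle\le\mathbb E[Z^2M(u)]\le71W[Z]^2 .$$
Since $\Phi$ is convex and $W$-smooth, $|V|^2\le W\langle Zu,V\rangle$. Also $|\mathbb E[Zu]|\le[Z]$. The quantity in the lemma equals $\mathbb E\langle Zu-\mathbb E[Zu],V\rangle$, so it is at most $(71+\sqrt{71})W[Z]^2\le80W[Z]^2$. ∎

## C Proofs of the convergence rate

**Proof of Theorem 1.** Let $S=B^{-1}Q$, and let $\Phi$ be as in Lemma 3. Fix a minimizer $x^*$ and put
$$y^*=B^{-1}x^*,\qquad\theta^k=-g^k/\eta,\qquad y^k=\nabla\Phi(\theta^k)\in S .$$
The point $B^{-1}s^k$ maximizes $\langle\theta^k+z^k,\cdot\rangle$ over $S$, so its mean over $z^k$ is $y^k$. Let $\mu^k$ be the mean of $\rho^k$ given the first $k-1$ iterations. By Lemma 1(b), $|\mu^k-B\nabla f_\tau(x^{k-1})|\le\Delta/\tau$.

Put $A_k=k(k+1)/2$. The function $f_\tau$ is convex and $L$-smooth on $Q$, so
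$$A_k\big(f_\tau(x^k)-f_\tau(x^*)\big)\le A_{k-1}\big(f_\tau(x^{k-1})-f_\tau(x^*)\big)+k\langle\nabla f_\tau(x^{k-1}),s^k-x^*\rangle+LD^2 .$$
Summing and taking expectations gives
$$A_N\,\mathbb E\big[f_\tau(x^N)-f_\tau(x^*)\big]\le E_1+E_2+NLD^2+A_N\frac{\Delta D_B}\tau,\tag{11}$$
where
$$E_1=\sum_kk\,\mathbb E\langle\rho^k,y^k-y^*\rangle,\qquad E_2=\sum_kk\,\mathbb E\langle\mu^k-\rho^k,y^k\rangle .$$

Convexity of $\Phi$ gives
$$k\langle\rho^k,y^k\rangle=\eta\langle\theta^{k-1}-\theta^k,\nabla\Phi(\theta^k)\rangle\le\eta\big(\Phi(\theta^{k-1})-\Phi(\theta^k)\big).$$
We have $\Phi(0)=W$ and $\Phi(\theta^N)\ge\langle\theta^N,y^*\rangle$. Telescoping yields $E_1\le\eta W$.

To bound $E_2$, condition on the first $k-1$ iterations and set $Z_j=-\frac k{\eta b}(Y_j-\langle h^{k-1},u_j\rangle)$. The pairs $(Z_j,u_j)$ are independent, and
$$\theta^k=\theta^{k-1}-\frac k\eta h^{k-1}+\sum_jZ_ju_j,\qquad k(\mu^k-\rho^k)=\eta\sum_j\big(Z_ju_j-\mathbb E[Z_ju_j]\big).$$
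Apply Lemma 3 to each pair with the other pairs fixed. By Lemmas 1(c) and 2, the $k$-th term of $E_2$ is at most
$$\frac{80Wk^2}{\eta b}\,\mathbb E\big(c_0\nu+3^{1/4}|h^{k-1}-B\nabla f(x^{k-1})|\big)^2\le\frac{CW(N\nu+\ell)^2}{\eta b}.$$
By the choice of $\eta$, we get $E_2\le C\eta W$. Divide (11) by $A_N\ge N^2/2$ and apply Lemma 1(a). ∎

**Proof of Corollary 1.** By (4), it suffices to prove the last statement. For small $c$, the last two terms in Theorem 1 contribute at most $\varepsilon/2$. Since $\tau\le D\le D_B$, both $\Delta$ and $L\tau^2$ are at most $\varepsilon\le\sigma$. Thus $\nu\le3\sigma/\tau$. Suppose that
$$N\ge C\,\frac{LD^2}\varepsilon,\qquad Nb\ge C\left(\frac{\sigma^2LW^2}{\varepsilon^3}+d\sqrt{\frac{LD^2}\varepsilon}\right).$$
Then $W\nu/\sqrt{Nb}\le3\varepsilon/(c\sqrt C)$. Also $W/\sqrt{Nb}\le\sqrt{\varepsilon/L}\le D$, so
$$\frac{W\ell}{N\sqrt{Nb}}\le\frac{LD^2}N+\frac{dD\sqrt{\varepsilon L}}{Nb}\le\frac{2\varepsilon}C .$$
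For large $C$ the total error is at most $\varepsilon$. Finally, (3) gives $LD^2/\varepsilon\le2\pi\sigma^2LW^2/\varepsilon^3$. Both choices of $(N,b)$ therefore fit in the stated budget. ∎

**Remark 1 (Convexity only on $Q$).** Convexity is stated in [1] only on $Q$. Take the Euclidean norm and $B=I/\sqrt d$, so that queries lie within distance $\tau$ of $Q$, as they do in [1]. Assume smoothness on this neighbourhood and convexity only on $Q$.

The function $\mathcal R$ of Appendix B.1 is then $\beta L\tau^2$-Lipschitz on the ball, so Lemma 1(c) follows directly from Lévy's inequality. Part (b) is unchanged. Run the proof of Theorem 1 with $f$ in place of $f_\tau$, using $|\nabla f_\tau-\nabla f|\le L\tau$. The theorem then holds with $LD\tau$ in place of $L\tau^2$. For $\tau=c\varepsilon/(LD)$, the leading term becomes $\sigma^2L^2D^2W^2/\varepsilon^4\le d^2\sigma^2L^2D^4/\varepsilon^4$, which still improves (1).

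## D Proof of Theorem 2

**The left inequality.** Let $B$ be admissible, and let a contraction $P$ map $Q$ onto a set containing a $k$-dimensional ball of radius $r>0$. The matrix $M=PB^2P^\top\succ0$ has trace at most $1$, so $\operatorname{tr}M^{-1}\ge k^2$. The matrix $M^{-1/2}PB$ has orthonormal rows and maps $B^{-1}Q$ onto $M^{-1/2}PQ$. Therefore
$$w(B^{-1}Q)\ge w(M^{-1/2}PQ)\ge r\,\mathbb E|M^{-1/2}z|\ge r\sqrt{\tfrac2\pi\operatorname{tr}M^{-1}}\ge\sqrt{\tfrac2\pi}\,kr .$$

**The right inequality.** Adding a $\|\cdot\|$-ball of radius $t$ to $Q$ does not decrease $\Gamma$, and it increases each $r_k$ by at most $t$. Letting $t\to0$, we may assume that $Q$ has interior points. Define
$$v_k=\max_P\big(\operatorname{vol}(PQ)/\omega_k\big)^{1/k},$$
where the maximum is over contractions into $\mathbb R^k$. Steps 1 and 2 adapt the $\ell$-position argument of Figiel and Tomczak-Jaegermann. Step 4 is Szarek's volume ratio argument in dual form. Both are described in [18].

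*Step 1: the optimal matrix produces a contraction.* The set $\mathcal S$ is compact, and $w(\Sigma^{-1/2}Q)\to\infty$ as $\Sigma$ approaches a singular matrix. So the infimum in (2) is attained. A linear change of coordinates, applied to both $Q$ and the norm, preserves $\Gamma$, $r_k$ and $v_k$. We may thus assume that $B=I$ is optimal.

Let $K=Q-Q$, so that $w(K)=2\Gamma$. Put
$$H=\frac1{2\Gamma}\,\mathbb E[\nabla\varphi_K(z)z^\top].$$
The matrix $2\Gamma H$ is the Hessian at $0$ of the convex function $\mathbb E\varphi_K(\cdot+z)$. Hence $H\succeq0$ and $\operatorname{tr}H=1$.

For $\|a\|\le1$ and $0\le t<1$, the matrix $\Sigma_t=(1-t)I+taa^\top$ lies in $\mathcal S$. Optimality gives
$$0\le\frac{d}{dt}\Big|_{t=0}\mathbb E\varphi_K(\Sigma_t^{-1/2}z)=\Gamma\,(1-a^\top Ha).$$
Thus $H^{1/2}$ is a contraction.

*Step 2: an image of large volume.* Fact A.4 and Markov's inequality give $\mathbb P(\Gamma Hz\in\Lambda K)\ge3/4$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $H$ sum to $1$, so some $k$ satisfies $k\lambda_k\ge1/(1+\ln d)$.

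Let $P$ be $H^{1/2}$ followed by the projection onto the top $k$ eigenvectors. The Gaussian vector $\Gamma PHz$ has density at most $(2\pi\Gamma^2\lambda_k^3)^{-k/2}$. Hence
$$\Lambda^k\operatorname{vol}(PK)\ge\tfrac34\,(2\pi\Gamma^2\lambda_k^3)^{k/2}.$$
The Rogers–Shephard inequality and the bound on $\omega_k$ yield
$$kv_k\ge\frac{c\,\Gamma(k\lambda_k)^{3/2}}\Lambda\ge\frac{c\,\Gamma}{\log^{5/2}(2d)}.\tag{12}$$

*Step 3: a bounded piece of large volume.* From now on, let $k$ maximize $kv_k$, so that (12) still holds. If $k=1$, then $r_1=v_1$ and we are done. Otherwise let $P$ attain $v_k$, and put $A_0=PQ/v_k$. Then $\operatorname{vol}A_0=\omega_k$.

By maximality, every rank $j$ orthogonal projection of $A_0$ has volume at most $(k/j)^j\omega_j\le e^{k/e}\omega_j$. The Steiner–Kubota formula gives
$$\operatorname{vol}(A_0+\mathbb B^k)\le(2e^{1/e})^k\omega_k\le3^k\omega_k .$$
The function $y\mapsto\operatorname{vol}(A_0\cap(y+\mathbb B^k))$ has integral $\omega_k^2$ and vanishes outside $A_0+\mathbb B^k$. So some set $A=A_0\cap(y+\mathbb B^k)$ has volume at least $3^{-k}\omega_k$. Translate $A$ so that its centroid is $0$. Then $A\subset2\mathbb B^k$, and $\varphi_A$ is $2$-Lipschitz.

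*Step 4: a ball in a projection.* By Blaschke–Santaló, the mean of $\varphi_A^{-k}$ on the unit sphere is at most $3^k$. By averaging, the same holds on the unit sphere of some subspace $E$ of dimension $m=\lfloor k/2\rfloor$. Let $t>0$ be the minimum of $\varphi_A$ on that sphere.

Suppose that $t\le1$. Then $\varphi_A\le3t$ on a cap of radius $t$. The sphere has a $t$-net of size at most $(3/t)^m$, so this cap has measure at least $(t/3)^m\ge(t/3)^{k/2}$. Hence $(3t)^{-k}(t/3)^{k/2}\le3^k$, which gives $t\ge1/243$.

In either case, the projection of $A$ onto $E$ contains a ball of radius $1/243$. Thus $r_m\ge v_k/243$. Since $m\ge k/3$, inequality (12) completes the proof. ∎

## E Proofs of the lower bounds

### E.1 The hard functions

We use a smooth variant of the tube construction of [7]. Let $\chi(t)=(1+t^2)/2$ for $|t|\le1$ and $\chi(t)=|t|$ otherwise. Put
$$\operatorname{sm}(s,t)=\tfrac12\big(s+t+\chi(s-t)\big).$$
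This function is convex, and its partial derivatives lie in $[0,1]$. It lies between $\max\{s,t\}$ and $\max\{s,t\}+\frac14$, and it equals the maximum when $|s-t|\ge1$.

Let $\varrho(v)=\sqrt{1+|v|^2}$. Let $\operatorname{hub}(v)=|v|^2/2$ for $|v|\le2$ and $\operatorname{hub}(v)=2|v|-2$ otherwise.

Fix $R\ge1$, a vector $\theta\in\mathbb B^m$, and an $m\times m$ matrix $A$ of operator norm at most $5$. For $x=(y,y')\in\mathbb R^{m}\times\mathbb R^m$ define
$$F_1=\varrho(Ay-y')-3,\qquad F_2=\operatorname{hub}(y/R)-\langle\theta,y\rangle/R,\qquad F_3=7(\varrho(x)-6R),$$
$$F=\operatorname{sm}\big(\operatorname{sm}(F_1,F_2),F_3\big).$$
Each $F_i$ is convex, and its gradient is bounded and Lipschitz with absolute constants. Hence $F$ is convex and $L_0$-smooth for an absolute constant $L_0$. It has two further properties.

**(P1) Optimization implies estimation.** At $x^*=(R\theta,RA\theta)$ we have $|x^*|\le\sqrt{26}R<6R$, $F_1=-2$, $F_3\le-5$ and $F_2=-|\theta|^2/2=\min F_2$. Since $F\ge F_2$, the point $x^*$ is a global minimizer. If $\hat\theta$ is the projection of $y/R$ onto $\mathbb B^m$, then
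$$F(x)-F(x^*)\ge\tfrac12\min\{|y/R-\theta|^2,1\}\ge\tfrac18|\hat\theta-\theta|^2 .$$

**(P2) Few queries are informative.** We have $F_1\le6|x|$ and $F_2\le3|x|/R$. So $F=F_3$ for $|x|\ge44R$, and therefore $|\nabla_AF|\le44R$ everywhere. Call $x$ a *hit* if $|x|<44R$ and $|Ay-y'|\le136$. If $|x|<44R$ and $x$ is not a hit, then $F_1>133>F_2+1$. Hence $\nabla_\theta F=-\gamma y/R$ with $\gamma\in[0,1]$, and $\gamma=0$ unless $x$ is a hit.

### E.2 The information bound

**Lemma 4.** *Let $1\le R^4\le m$. Suppose that an algorithm observes $T\le10^{-4}m^2R^2\varsigma^2$ values of $F$ with independent $\mathcal N(0,\varsigma^2)$ noise. Then its expected error exceeds $10^{-4}$ for some $(A,\theta)$.*

**Proof.** Let $G$ have independent $\mathcal N(0,1/m)$ entries. Let $A$ be its Euclidean projection onto the matrices of operator norm at most $5$. Independently, draw $\theta$ from the density
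$$p(\theta)=\prod_i\sqrt m\cos^2(\pi\sqrt m\,\theta_i/2)\quad\text{on }[-m^{-1/2},m^{-1/2}]^m .$$
This density satisfies $\mathbb E|\nabla\log p|^2=\pi^2m^2$. We bound the average error, so we may assume that the algorithm is deterministic. Its queries are $x_t=(y_t,y_t')$ and its answers are $F(x_t)+\varsigma\xi_t$.

For the analysis, mark each time independently with probability $q=\min\{1,m^2/T\}$. Start from $V_0=\{0\}$. Call time $t$ *fresh* if $x_t$ is a hit and $\operatorname{dist}(y_t,V_{t-1})>1700$. If $t$ is fresh and marked, let $V_t=V_{t-1}+\mathbb Ry_t$. Otherwise let $V_t=V_{t-1}$.

Let $J$ be the set of fresh marked times, so that $|J|=\dim V_T\le m$. The mark at time $t$ is independent of whether $t$ is fresh. Hence the expected number of fresh unmarked times is $(1-q)\mathbb E|J|/q\le T/m$.

*Step 1: $\mathbb E|J|\le m/2$.* Fix $\theta$ and the answers. Apply the log-Sobolev inequality to the likelihood as a function of $G$, and integrate, as in [20]. The map $G\mapsto A$ is $1$-Lipschitz. The score in $A$ is the martingale $\varsigma^{-1}\sum_t\xi_t\nabla_AF(x_t)$. So the conditional mutual information satisfies
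$$I:=I(G;\text{answers}\mid\theta)\le\frac{T(44R)^2}{2m\varsigma^2}\le\frac{m^2}{10}.$$

The variable $\phi=m|J|\,\mathbf 1\{A=G\}$ is a function of $G$, the answers and the marks. Let $\phi'$ be its value when $G$ is replaced by an independent copy $G'$, with the answers and marks unchanged.

Fix the answers, which fixes the queries. On the event that $G'$ has operator norm at most $5$, the set $J$ computed from $G'$ can equal $\{t_1<\dots<t_j\}$ only if the following hold for every $i$:

- time $t_i$ is marked;
- $y_{t_i}$ is at distance more than $1700$ from the span of $y_{t_1},\dots,y_{t_{i-1}}$;
- $|G'y_{t_i}-y'_{t_i}|\le136$.

Under the second condition, the vector $G'y_{t_i}$ given its predecessors is Gaussian with covariance at least $1700^2I/m$. By the bound on $\omega_m$, the third condition has conditional probability at most $(136\sqrt e/1700)^m\le e^{-2m}$. Summing over all subsets gives
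$$\mathbb Ee^{\phi'}\le(1+qe^{-m})^T\le\exp(m^2e^{-m}).$$
The Donsker–Varadhan inequality $\mathbb E\phi\le I+\log\mathbb Ee^{\phi'}$ and Fact A.3 now give
$$\mathbb E|J|\le m\big(0.1+e^{-m}+e^{-9m/2}\big)\le m/2 .$$

*Step 2: a projected van Trees inequality.* Let $\Pi_t$ be the projector onto $V_t^\perp$. Given $G$, the answers and the marks, both $\Pi_T$ and the estimate $\hat\theta$ from (P1) are fixed. The posterior density of $\theta$ vanishes on the boundary of the cube, and its score is
$$\zeta=\nabla\log p(\theta)+\varsigma^{-1}\sum_t\xi_t\nabla_\theta F(x_t).$$
Integration by parts gives $\mathbb E\langle\hat\theta-\theta,\Pi_T\zeta\rangle=\mathbb E\operatorname{tr}\Pi_T\ge m/2$.

Since $\Pi_T=\Pi_T\Pi_t$,
$$|\Pi_T\zeta|\le\Big|\nabla\log p(\theta)+\varsigma^{-1}\sum_t\xi_t\,\Pi_t\nabla_\theta F(x_t)\Big| .$$
The projector $\Pi_t$ is determined before $\xi_t$ is drawn, so the terms on the right are orthogonal in $L^2$. By (P2), only hits contribute. For a hit we have $|\Pi_ty_t|\le1700$, unless $t$ is fresh and unmarked, in which case $|y_t|\le44R$. Thus
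$$\mathbb E|\Pi_T\zeta|^2\le\pi^2m^2+\frac T{\varsigma^2R^2}\Big(1700^2+\frac{44^2R^2}m\Big)\le300m^2 .$$
By Cauchy–Schwarz, $\mathbb E|\hat\theta-\theta|^2\ge1/1200$. By (P1), the average error is at least $1/9600$. ∎

The lemma also holds for the one-variable functions $F(y,0)$ with $m=R=1$ and $A=0$. In that case no time is fresh, so only Step 2 is needed.

### E.3 Proof of Theorem 3

Let $k\ge2$ and $m=\lfloor k/2\rfloor$. There is a contraction $P$ into $\mathbb R^{2m}$ with $PQ\supset a+r_k\mathbb B^{2m}$. Set
$$\alpha=10^4\varepsilon,\qquad\lambda=\sqrt{\alpha L_0/L},\qquad R^2=\min\Big\{\frac{r_k^2}{36\lambda^2},\sqrt m\Big\}.$$
With $C_1=36\cdot10^4L_0$, the hypothesis gives $R\ge1$.

The function $f(x)=\alpha F((Px-a)/\lambda)$ satisfies Assumption 2. By (P1), it attains its global minimum on $Q$. A noisy value of $f$ is equivalent to a value of $F$ with noise level $\varsigma=\sigma/\alpha$. Lemma 4 gives $T^*(\varepsilon)>10^{-4}m^2R^2\sigma^2/\alpha^2$, which is (6). For $k=1$, use the one-variable version.

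On the interval in (7) we have $C_1\le Lr_{k_*}^2/\varepsilon\le C_1\sqrt{k_*}$. So (6) gives $T^*(\varepsilon)\ge c\sigma^2L(k_*r_{k_*})^2/\varepsilon^3$, and Theorem 2 yields (7). The bound on $k_*$ follows from Theorem 2 and $r_k\le D$. ∎

### E.4 Proof of Theorem 4

*Case $L/\varepsilon\ge C_1d$.* Let $k=\lfloor d/2\rfloor$ and $Px=\big((x_{2i-1}-x_{2i})/\sqrt2\big)_{i\le k}$. This is a contraction. The image of the simplex contains the $\ell_1$ ball of radius $1/\sqrt2$, so $r_k^2\ge1/(2k)\ge1/d$. The claim follows from (6).

*Case $L/\varepsilon<C_1d$.* We use a sparse prior, in the spirit of [21]. Put
$$s=\min\Big\{\Big\lfloor\frac L{100L_0\varepsilon}\Big\rfloor,\ d-1\Big\},\qquad n=\Big\lfloor\frac{d-1}s\Big\rfloor,\qquad m=sn .$$
For $\varepsilon\le L/(100L_0)$ we have $s\ge cL/\varepsilon$ and $m\ge(d-1)/2$.

Split $\theta\in\mathbb R^m$ into $s$ independent blocks of length $n$. Each block is zero with probability $1/2$, and otherwise equals $e_i/\sqrt s$ with $i$ uniform. Take $A=0$, $R=1$ and
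$$f(x)=100\,\varepsilon\,F\big(\sqrt s\,(x_1,\dots,x_m),0\big).$$
This function is $L$-smooth in $\ell_2$, and hence in $\ell_p$. It has a global minimizer in the simplex, because $\theta/\sqrt s$ is nonnegative with sum at most $1$, and $m<d$. The noise level for $F$ is $\varsigma=\sigma/(100\varepsilon)$.

Suppose that $T\le10^{-4}s^2n\varsigma^2$. Let $\mathbb P_{j,0}$ and $\mathbb P_{j,i}$ be the joint laws of the other blocks and the answers, given that block $j$ equals $0$ or $e_i/\sqrt s$, respectively. For nonnegative variables, $\mathbb E_{j,0}\le2\mathbb E$. The chain rule and (P2) give
$$\mathrm{KL}(\mathbb P_{j,0}\,\|\,\mathbb P_{j,i})\le\frac1{s\varsigma^2}\,\mathbb E\sum_ty_{t,j,i}^2\,\mathbf 1\{|y_t|<44\},$$
where $y_{t,j,i}$ is coordinate $i$ of block $j$ of $y_t$. The average over $(j,i)$ is at most $44^2T/(s^2n\varsigma^2)\le1/5$. By Pinsker's inequality, the total variation distances $\mathrm{TV}_{j,i}$ have average below $1/2$.

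For every estimate $\hat\theta_j$ of block $j$, we have $|\hat\theta_j|^2+|\hat\theta_j-e_i/\sqrt s|^2\ge1/(2s)$. Therefore
$$\mathbb E|\hat\theta-\theta|^2\ge\sum_{j=1}^s\frac1n\sum_{i=1}^n\frac{1-\mathrm{TV}_{j,i}}{4s}\ge\frac18 .$$
By (P1), the average error is at least $100\varepsilon/64>\varepsilon$. Hence $T^*(\varepsilon)>10^{-4}s^2n\varsigma^2\ge c\,d\sigma^2L/\varepsilon^3$. ∎
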